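# When Is Weighted ERM Consistent for Generalized Performance Metrics?

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to optimize a metric such as the F-measure is to train a classifier for each class weight and select the weight on held-out data. Koyejo, Natarajan, Ravikumar and Dhillon (2014) state that this is consistent for every convex calibrated margin loss. We show that, for regularized kernel learners, the answer depends on the smoothness of the loss.

Suppose the loss has an *effective kink*, as the hinge loss and all other calibrated piecewise linear losses do. For any split ratio and any regularization schedule satisfying the usual consistency conditions, we construct a $C^\infty$ universal kernel on an interval and a fixed distribution for which the procedure is not $F_1$-consistent. Yet the learner is consistent at every individual weight. With the hinge loss and a small enough validation fraction, the selected classifier has $F_1$ near 0 along a subsequence of sample sizes, while the optimum is near 1.

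If instead the loss has a locally Lipschitz derivative, exact search over the weights in $[1/n,1-1/n]$ is consistent. This holds for nondegenerate metrics, Hölder universal kernels on compact subsets of $\mathbb R^d$, and slowly vanishing regularization. For these two classes of losses, in this setting, a uniform grid of $k_n\to\infty$ weights is always consistent if and only if the loss is differentiable or $\log k_n=o(n)$.

## 1 Introduction

Many metrics for binary classification, including the F-measure and the Jaccard coefficient, are ratios of linear functions of the confusion matrix. Koyejo et al. [1] showed that such metrics are maximized by thresholding $\eta_x=\mathbb P(Y=1|x)$ at a level $\delta^*$ that depends on the distribution. They gave two ways to learn this level. Their Algorithm 1 estimates $\eta$ once and tunes a threshold on held-out data. Their Algorithm 2 minimizes a $\delta$-weighted surrogate loss for each $\delta$ and tunes the weight on held-out data. Their Theorem 11 asserts that Algorithm 2 is consistent for all convex calibrated margin losses, with the hinge and logistic losses as examples.

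Both algorithms search over one real number, but the searches are different. Thresholds of a fixed score form a class of VC dimension one. Retraining at each weight gives a family with no evident structure. The proof of Theorem 11 replaces the trained classifiers by their nested population limits and reuses the argument for thresholds. This leaves open whether the trained family can overfit the validation sample.

We answer this question for both of the usual kinds of loss.

- **A kink makes the search inconsistent** (Theorem 5). For a suitable smooth kernel in one dimension, varying the class weight shatters $\Omega(n)$ points, along a subsequence of sample sizes $n$. The selected classifier memorizes validation labels on a region of constant probability and is no better than a coin there.
- **Smoothness makes it consistent** (Theorem 7). Under the conditions in the abstract, sampling noise prevents the score from nearly vanishing on a large nonatomic set, simultaneously for all weights. No margin or continuity assumption on $\eta$ is needed.
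- **The permissible resolution is determined exactly** (Corollary 8). With an effective kink, a uniform grid can safely resolve $o(n)$ bits of the weight and no more.

**Related Work.** Calibration of margin losses is due to Bartlett et al. [2], and its weighted version to Scott [3]. Consistency of regularized kernel methods for a fixed loss is classical [4]. Guarantees for generalized metrics avoid the difficulty above by post-processing a single score [5, 6, 7] or by using a finite grid of costs [8]. Proposition 3 is a routine result of the latter kind. Lee and Scott [9] observed that cost-sensitive SVMs need not be nested, and Bach et al. [10] compute exact paths over the class costs.

The closest lower bounds are those of Gärtner et al. [11] for the SVM regularization path and Mairal and Yu [12] for the Lasso. They exhibit a specially placed data set of each size whose path has exponentially many pieces. A counterexample to consistency needs more. The data must be i.i.d. from one distribution, the kernel must be fixed and universal, and the complexity of the path must show up in predictions on fresh points. Recent pseudo-dimension bounds for tuning logistic regression [13] and cost-sensitive SVMs [14] concern generalization across many independent tasks, rather than across the validation points of one task.

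Our construction borrows the use of widely separated scales from [11, 12], and the iteration of a folding map from depth separations for neural networks [15]. The positive result is in the spirit of smoothed analysis of solution paths [16], but it uses no added noise.

## 2 Generalized Metrics and Weighted ERM

Let $\mathcal X\subset\mathbb R^d$ be compact and let $(X,Y)\sim\mathbb P$ with $Y\in\{0,1\}$. Put $\pi=\mathbb P(Y=1)$. For a classifier $\theta$, write $\mathrm{TP}=\mathbb P(\theta=1,Y=1)$, $\mathrm{FP}=\mathbb P(\theta=1,Y=0)$ and $\gamma=\mathrm{TP}+\mathrm{FP}$. The metrics of [1], their optimal values and their thresholds are

$$\mathcal L(\theta)=\frac{c_0+c_1\mathrm{TP}+c_2\gamma}{d_0+d_1\mathrm{TP}+d_2\gamma},\qquad \mathcal L^*=\sup_\theta\mathcal L(\theta),\qquad \delta^*=\frac{d_2\mathcal L^*-c_2}{c_1-d_1\mathcal L^*}.$$

**Assumption 1** (nondegenerate metric). *We have $\pi\in(0,1)$, and the coefficients are continuous functions of $\pi$. The denominator is bounded below by a positive constant over all classifiers. Also $c_1>d_1\mathcal L^*$ and $\delta^*\in(0,1)$.*

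Whenever $\pi\in(0,1)$, this holds for accuracy, the AM measure, the Jaccard coefficient and $F_1=2\mathrm{TP}/(\pi+\gamma)$.

Throughout, a *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ that is differentiable at 0 with negative derivative. This is the calibration condition of [2]. We normalize $\ell'(0)=-1$ and set

$$\ell_\delta(t,1)=(1-\delta)\ell(t),\qquad \ell_\delta(t,0)=\delta\,\ell(-t),\qquad C_{\eta,\delta}(t)=\eta\,\ell_\delta(t,1)+(1-\eta)\ell_\delta(t,0).$$

The function class in Algorithm 2 is left unspecified in [1]. We use the standard universally consistent choice, regularized minimization in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel $K$.

> **Weighted ERM** (Algorithm 2 of [1], with a kernel learner)
>
> **Input:** a training sample $(x_j,y_j)_{j\le n}$, an independent validation sample of size $m$, and a deterministic set of weights $\Delta_n\subset(0,1)$.
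>
> 1. For $\delta\in\Delta_n$, let $\hat\theta_\delta=1\{f_\delta\ge0\}$, where
> $$f_\delta=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{j=1}^n\ell_\delta(f(x_j),y_j)+\frac{\lambda_n}2\|f\|_{\mathcal H}^2.\tag{1}$$
> 2. Return $\hat\theta=\hat\theta_{\hat\delta}$, where $\hat\delta$ maximizes $\mathcal L_m(\hat\theta_\delta)$ over $\Delta_n$.

The subscript $m$ means that probabilities are replaced by validation frequencies. The original algorithm has $\Delta_n=(0,1)$. The algorithm is *consistent* if $\mathcal L(\hat\theta)\to\mathcal L^*$ in probability.

Let $L_n$ be the Lipschitz constant of $\ell$ on $[-1/\lambda_n,1/\lambda_n]$.

**Assumption 2.**

1. *$K$ is continuous and universal, meaning that $\mathcal H$ is dense in $C(\mathcal X)$.*
2. *$m/n\to R\in(0,\infty)$, $\lambda_n\to0$, and $L_n^2/(n\lambda_n)\to0$.*
3. *Every point of $(0,1)$ is the limit of a sequence $\delta_n\in\Delta_n$.*

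For Lipschitz losses, the condition on $\lambda_n$ is the usual one: $\lambda_n\to0$ and $n\lambda_n\to\infty$. Comparison with $f=0$ gives $\|f_\delta\|_{\mathcal H}^2\le2\ell(0)/\lambda_n$. Hence $\sup|f_\delta|<1/\lambda_n$ for large $n$.

## 3 Consistency of Weighted ERM

We first isolate the step in question. Define the weighted regret and the validation error by

$$\mathrm{reg}_\delta(\theta)=E[(\eta_X-\delta)_+-(\eta_X-\delta)\theta(X)],\qquad \mathrm{dev}(\theta)=\max\{|\mathrm{TP}_m-\mathrm{TP}|,\ |\mathrm{FP}_m-\mathrm{FP}|\}.$$

**Proposition 3.** *Under Assumptions 1 and 2, $\mathrm{reg}_\delta(\hat\theta_{\delta_n})\xrightarrow{p}0$ for every deterministic sequence $\delta_n\to\delta\in(0,1)$. Weighted ERM is consistent if $\sup_{\delta\in\Delta_n}\mathrm{dev}(\hat\theta_\delta)\xrightarrow{p}0$, and in particular if $\log|\Delta_n|=o(n)$.*

Proofs are in Appendix B, and supporting lemmas are in Appendix A.

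### 3.1 Losses with a kink

**Definition 4.** *A loss has an* effective kink *if, for some $t_0>0$, it is nondifferentiable at $t_0$ or at $-t_0$, and its left derivative at $t_0$ is negative.*

Every kink of a strictly decreasing loss is effective. A piecewise linear loss with finitely many pieces has an effective kink at its smallest minimizer.

**Theorem 5** (Main Result 1). *Let $\ell$ have an effective kink, and let $m$ and $\lambda_n$ satisfy Assumption 2.2. Suppose that, for some $c>0$ and infinitely many $n$, the set $\Delta_n$ meets every closed subinterval of $[1/n,1-1/n]$ of length $e^{-cn}$. Take $\mathcal L=F_1$. Then there exist*

- *a $C^\infty$ universal kernel on $[1,6]$,*
- *a distribution with piecewise constant density and three-valued $\eta$, and*
- *a number $F^\circ<\mathcal L^*$ and sample sizes $n_j\to\infty$*

*such that $F_1(\hat\theta)\xrightarrow{p}F^\circ$ along $(n_j)$, however ties in Step 2 are broken.*

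*Suppose moreover that $\ell$ is the hinge loss and $\Delta_n\supset[1/n,1-1/n]$. For every $\varepsilon_0>0$, if $R$ is small enough in terms of $\varepsilon_0$, one can arrange $\mathcal L^*\ge1-\varepsilon_0$ and $F^\circ\le\varepsilon_0$.*

**Remark 6.** The example satisfies the density assumption of [1], and $\eta$ is bounded away from $\delta^*$. By Proposition 3, the learner is consistent at every weight. The proof of Theorem 11 in [1], though not its statement, also mentions uniqueness of the risk minimizer. In our example the weighted Bayes classifier is unique except at three weights, none of which is $\delta^*$. We make no claim about a version of that theorem that excludes ties at every weight.

The construction uses a region where $\eta$ equals a constant $a<\delta^*$. For $\delta$ near $a$, the kink locks all the large features of the kernel in place, and they contribute essentially nothing to the score on this region. Much smaller features then decide the sign. We design those features so that the dual variables of (1) compute an iterated folding map of $\delta$. The map tolerates the random sizes and labels of the groups of training points that implement it. Each small feature is locked in turn at later sample sizes, so a single kernel can fail infinitely often.

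### 3.2 Smooth losses

Suppose $\ell'$ is locally Lipschitz. Let $\Lambda_n$ be the larger of $1/\lambda_n$ and the Lipschitz constant of $\ell'$ on $[-1/\lambda_n,1/\lambda_n]$. Write $\Phi(x)=K(x,\cdot)$. Call $K$ *$\mu$-Hölder*, for $\mu\in(0,1]$, if $\|\Phi(x)-\Phi(x')\|_{\mathcal H}=O(|x-x'|^\mu)$. Gaussian and Laplace kernels are Hölder, and so is the kernel of Theorem 5.

**Theorem 7** (Main Result 2). *Let Assumptions 1 and 2 hold. Suppose that $\ell'$ is locally Lipschitz, $K$ is $\mu$-Hölder, $\Lambda_n\le n^{\mu/(40d)}$ for large $n$, and $\Delta_n\subset[1/n,1-1/n]$. Then Weighted ERM is consistent.*

The two theorems combine as follows. Let $\Delta_n$ consist of the multiples of $1/k_n$ in $[1/n,1-1/n]$, where $k_n\to\infty$. The value $k_n=\infty$ denotes the whole interval.

**Corollary 8.** *Let Assumption 2.2 hold. Suppose that either $\ell$ has an effective kink, or $\ell'$ is locally Lipschitz and $\Lambda_n=n^{o(1)}$. The following are equivalent.*

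1. *Weighted ERM is consistent for every Hölder universal kernel on a compact Euclidean set, and every metric and distribution satisfying Assumption 1.*
2. *The loss is differentiable, or $\log k_n=o(n)$.*

Indeed, Proposition 3 and Theorem 7 show that the second statement implies the first. If the second fails, then $k_n\ge e^{cn}$ infinitely often for some $c>0$, and Theorem 5 applies.

## 4 Examples

The table applies Corollary 8 to common losses, up to normalization. In each row $\lambda_n\to0$.

| Loss | Regularization | Grids that are always consistent |
|---|---|---|
| Hinge, absolute, any piecewise linear loss | $n\lambda_n\to\infty$ | Exactly those with $\log k_n=o(n)$ |
| Logistic, squared, squared hinge, Huberized hinge | $\lambda_n=n^{-o(1)}$ | All, including the whole interval |
| Exponential | $\lambda_n\log n\to\infty$ | All, including the whole interval |

The two losses named after Theorem 11 of [1] thus fall on opposite sides.

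The construction also bounds path complexity from below. Step 4 of the proof of Proposition 11 shows that, along $(n_j)$ and with probability tending to one, $\{\hat\theta_\delta\}$ shatters $\Omega(n)$ points. On an interval where $\delta\mapsto f_\delta$ is affine, each point changes label at most once. The class-weight path of the SVM therefore has $2^{\Omega(n)}$ linear pieces on these i.i.d. samples, for one fixed distribution and kernel.

## 5 Conclusions and Future Work

Calibration controls Weighted ERM at each weight, but it does not control the selection of the weight. In the setting of Corollary 8, selection is safe exactly when the loss is smooth or the grid is subexponential.

Our counterexample uses a purpose-built kernel that depends on the regularization schedule, and failure is proved along a subsequence. We have not determined what happens for the hinge loss with a standard kernel. The exponent in Theorem 7 is not optimized. Losses whose only kinks are ineffective, or whose derivative is continuous but not locally Lipschitz, are covered only by Proposition 3.

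## Appendix A

### A.1 A folding map built from a random sample

Let $\ell$ have an effective kink, with $t_0$ as in Definition 4. Let $B\ge1$ be its Lipschitz constant on $[-t_0-1,t_0+1]$.

Put $I_0=[1,2]$, $I_1=[3,4]$ and $I_2=[5,6]$. These intervals have positive masses $p_0,p_1,p_2$ summing to one, and $X$ is uniform within each. On them $\eta$ takes the values $0<\eta_0<a<b<1$, respectively. We require, for some $s_0\in(0,B]$,

$$\partial C_{\eta_0,a}(-t_0)\supset[-s_0,s_0],\qquad 0\in\partial C_{b,a}(t_0).\tag{2}$$

Suitable values are chosen in the proof of Theorem 5.

Fix $\beta\in(0,1/2)$ and $\xi\in(0,1/10)$. Set $N=\lfloor\beta n\rfloor$, $M=\beta^{-2}$ and $\zeta=s_0/(4B)$. Divide $I_0$ into $N$ equal intervals, and let the *gate* $G_i$ be the first fraction $\zeta$ of the $i$-th one. Also put $G_{-1}=[3,3+\xi)$ and $G_0=(4-\xi,4]$. Let $n_i$ be the number of training points in $G_i$.

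For $u=(u_{-1},u_0,\dots,u_N)$, define linear forms

$$T_1(u)=nu_0,\qquad T_{i+1}(u)=M(T_i(u)-2u_i),\qquad Z_i(u)=M^{1-i}T_i(u)+v_iu_{-1},$$

where the constants $v_i\in(0,M^{-N}/n)$ are chosen below. Unrolling the recursion gives

$$|Z_i(u)-nu_0|\le2\sum_k|u_k|.\tag{3}$$

For $1\le i\le N$, define the interval

$$J_i(\delta)=-\sum_{x_j\in G_i}\partial\ell_\delta(-t_0,y_j)\ \subset\ [-Bn_i,Bn_i].$$

Its endpoints are $Bn_i$-Lipschitz in $\delta$. Let $\operatorname{clip}(t,J)$ be the point of $J$ nearest to $t$. Define $u^\circ(\delta)$ recursively by

$$u_i^\circ=\sum_{x_j\in G_i}(y_j-\delta)\quad(i=-1,0),\qquad u^\circ_i=\operatorname{clip}\big(T_i(u^\circ),J_i(\delta)\big)\quad(1\le i\le N).$$

This is a Lipschitz function of $\delta$. It depends on the sample only through the *counts* of each label in each $G_i$, which have finitely many possible values for given $n$. We abbreviate $T_i(\delta)=T_i(u^\circ(\delta))$ and $Z_i(\delta)=Z_i(u^\circ(\delta))$.

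**Lemma 9.** *There are $\beta_0,C_1>0$, depending only on $B,s_0,p_0$, with the following property. For $\beta<\beta_0$, the $v_i$ can be chosen deterministically so that, with probability tending to one:*

1. *For every $\delta\in[0,1]$, at most one of $Z_1(\delta),\dots,Z_N(\delta)$ is zero.*
2. *There is a set $\mathcal U$ of at least $(1-C_1\beta)N$ indices such that, for every $\mathsf s\in\{\pm1\}^{\mathcal U}$, the inequalities $\mathsf s_iZ_i(\delta)\ge M^{-N}$, $i\in\mathcal U$, hold throughout some interval of length $n^{-2}(4M)^{-N}$ within distance $2n^{-1/4}$ of $a$.*

*Proof.* **Part 1.** Fix the counts and indices $i\ne k$. Suppose $Z_i(\delta)=Z_k(\delta)=0$ and $u^\circ_{-1}(\delta)\ne0$. Then $(v_i,v_k)$ lies on the locally Lipschitz curve

$$\delta\mapsto-\big(M^{1-i}T_i(\delta),\,M^{1-k}T_k(\delta)\big)/u^\circ_{-1}(\delta),$$

whose image has planar measure zero. Choose $v$ outside the finitely many resulting null sets.

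It remains to treat $u^\circ_{-1}(\delta)=0$. Let $\bar y_i$ be the mean label in $G_i$, so that $\delta=\bar y_{-1}$. The variable $\sqrt n(\bar y_0-\bar y_{-1})$ has a nondegenerate normal limit. With probability tending to one, therefore, $|nu_0^\circ|=n\,n_0|\bar y_0-\bar y_{-1}|>2Bn$. By (3), no $Z_i(\delta)$ vanishes.

**Part 2.** Put $D_1=[a-n^{-1/4},a+n^{-1/4}]$, and define

$$H_{N+1}=1,\qquad H_i=2Bn_i+1+H_{i+1}/M.$$

Let $\mathcal U$ consist of those $i\in\{1,\dots,N\}$ for which $H_{i+1}\le M$ and $J_i(\delta)\supset[-1,1]$ for all $\delta\in D_1$.

We first count $\mathcal U$. Since $\sum_iH_i\le2(2Bn+N+1)$, the first condition fails for $O(\beta)N$ indices.

For the second condition, let $\bar n=E n_i\ge\zeta p_0/\beta$. By (2), the right endpoint of $J_i(a)$ has mean at least $s_0\bar n$, and the left endpoint has mean at most $-s_0\bar n$. Both have variance at most $B^2\bar n$. For small $\beta$, Chebyshev's inequality gives $\mathbb P(J_i(a)\not\supset[-2,2])=O(\beta)$.

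Changing one training point affects at most two gates. By McDiarmid's inequality, the fraction of gates with $J_i(a)\not\supset[-2,2]$ is thus $O(\beta)$ with probability tending to one. Also $\max_{i\ge1}n_i\le n^{1/8}$ with probability tending to one, and then the endpoints move by less than 1 as $\delta$ moves from $a$ within $D_1$. This proves the bound on $|\mathcal U|$.

Now fix $\mathsf s$. We construct closed intervals $D_1\supset\dots\supset D_{N+1}$ with $T_i(D_i)\supset[-H_i,H_i]$. For $i=1$ this holds with probability tending to one, because $T_1(\delta)=n\,n_0(\bar y_0-\delta)$, $|\bar y_0-a|=O_p(n^{-1/2})$ and $H_1=O(n)$.

For the inductive step, the bound $|u_i^\circ|\le Bn_i$ gives

$$T_i=H_i\ \Rightarrow\ T_{i+1}\ge H_{i+1},\qquad T_i=-H_i\ \Rightarrow\ T_{i+1}\le-H_{i+1}.$$

If $i\notin\mathcal U$, take $D_{i+1}=D_i$.

If $i\in\mathcal U$ and $\mathsf s_i=1$, take a closed subinterval $D_{i+1}\subset D_i$ that $T_i$ maps onto $[1,H_i]$. Where $T_i=1$ we have $u_i^\circ=1$, so $T_{i+1}=-M\le-H_{i+1}$. The intermediate value theorem gives $T_{i+1}(D_{i+1})\supset[-H_{i+1},H_{i+1}]$. The case $\mathsf s_i=-1$ is symmetric.

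At any point of $D_{N+1}$, we have $\mathsf s_iT_i\ge1$ for all $i\in\mathcal U$. The Lipschitz constants in $\delta$ satisfy

$$\operatorname{Lip}T_1\le n^2,\qquad \operatorname{Lip}T_{i+1}\le M(3\operatorname{Lip}T_i+2Bn).$$

Hence $\operatorname{Lip}T_i\le n^2(4M)^{i-1}$ for large $n$. Within distance $n^{-2}(4M)^{-N}$ of that point, we therefore have $\mathsf s_iT_i\ge1/2$. It follows that $\mathsf s_iZ_i\ge M^{1-N}/2-M^{-N}\ge M^{-N}$. $\square$

### A.2 Anti-concentration for smooth losses

Assume the hypotheses of Theorem 7, and put $c=\mu/(40d)$. Partition $\mathbb R^d$ into cubes of side $n^{-1/(4d)}$, and let $Q(x)$ be the cube containing $x$. Within a cube, $\Phi$ varies by $O(n^{-10c})$.

**Lemma 10.** *Fix $k\in\mathbb N$ and $\tau>0$. Suppose that $y\in\{0,1\}$ and $z_1,\dots,z_k\in\mathcal X$ satisfy*

$$\Big\|\sum_iv_i\Phi(z_i)\Big\|_{\mathcal H}\ge\tau\|v\|_2\ \ \text{for all }v\in\mathbb R^k,\qquad \mathbb P(Q(z_i)\times\{y\})\ge n^{-1/2}\ \ \text{for all }i.\tag{4}$$

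*Then, uniformly over these choices and over $\delta\in[1/n,1-1/n]$,*

$$\mathbb P\Big(\max_i|f_\delta(z_i)|\le n^{-3}\Big)=O(n^{(1-ck)/2}).$$

*Proof.* Replace the sample by a Poisson process of intensity $n\mathbb P$, keeping the factor $1/n$ in (1). The process has exactly $n$ points with probability $\Omega(n^{-1/2})$. It is therefore enough to prove the bound $O(n^{-ck/2})$ in this model.

For large $n$, the cubes $Q(z_i)$ are distinct by (4). Split the process into a *base* process and independent *extra* processes of intensities $n^c\,\mathbb P(\cdot\mid Q(z_i)\times\{y\})$. The numbers $\nu_i$ of extra points are independent Poisson variables of mean $n^c$. Outside an event of superpolynomially small probability, the base has at most $2n$ points and every $\nu_i\le2n^c$. We restrict to such outcomes and condition on the base.

Let $F$ be the base contribution to (1), including the regularizer. All minimizers lie in a ball of radius $O(\lambda_n^{-1/2})$. On this ball $F$ is $n^{-c}$-strongly convex, and $\nabla F$ is $O(n^c)$-Lipschitz.

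Let $w\in\{\delta,1-\delta\}$ be the weight of label $y$, so that $w\ge1/n$. Suppose the minimizer $f$ satisfies $\max_i|f(z_i)|\le n^{-3}$. At every extra point $x$ we have $|f(x)|=O(n^{-9c})$, so $\ell'(\pm f(x))=-1+O(n^{-8c})$. Stationarity gives

$$\nabla F(f)=\frac{(2y-1)w}{n}\Big(\sum_i\nu_i\Phi(z_i)+r\Big),\qquad\|r\|_{\mathcal H}=O(n^{-7c}).$$

Suppose two outcomes of the extra processes, with counts $\nu\ne\nu'$, both give such minimizers $f$ and $f'$. Put $D=\|f-f'\|_{\mathcal H}$. By (4), their gradients differ by $\Omega(w/n)$. Hence

$$D=\Omega(wn^{-1-c})=\Omega(n^{-2-c}).$$

On the other hand, $|f(z_i)-f'(z_i)|\le2n^{-3}$, so strong convexity gives

$$n^{-c}D^2\le\langle\nabla F(f)-\nabla F(f'),f-f'\rangle\le\frac wn\,O\big(n^{c-3}+n^{-7c}D\big)=\frac wn\,O(n^{-7c}D).$$

The last step uses $9c<1$. Thus $D=O(wn^{-1-6c})$, a contradiction for large $n$.

Given the base, at most one vector $\nu$ is therefore compatible with the event. Each value of a Poisson variable of mean $n^c$ has probability $O(n^{-c/2})$, which proves the lemma. $\square$

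## Appendix B: Proofs

### Proof of Proposition 3

Let $\mathcal R_\delta(f)=E\,\ell_\delta(f(X),Y)$. Consider the ball $\|f\|_{\mathcal H}^2\le2\ell(0)/\lambda_n$. By the Rademacher bound for kernel balls and contraction [17], the empirical and true $\ell_{\delta_n}$-risks differ on this ball by at most $O_p(L_n/\sqrt{n\lambda_n})=o_p(1)$. Hence $\mathcal R_{\delta_n}(f_{\delta_n})\le\mathcal R_{\delta_n}(f)+o_p(1)$ for each fixed $f\in\mathcal H$.

Since $\delta\in(0,1)$, we have $\mathcal R_{\delta_n}=(1+o(1))\mathcal R_\delta$ uniformly. By truncation, Lusin's theorem and universality, $\inf_{\mathcal H}\mathcal R_\delta$ equals the infimum over all measurable functions. So the excess $\mathcal R_\delta$-risk of $f_{\delta_n}$ tends to zero in probability.

Next, $C_{\eta,\delta}(t)=C_{\eta,\delta}(0)+(\delta-\eta)t+o(t)$, uniformly in $\eta$. For each $s>0$, the gap $C_{\eta,\delta}(0)-\inf C_{\eta,\delta}$ is thus bounded away from zero on $|\eta-\delta|\ge s$. By convexity, a score of the wrong sign has conditional risk at least $C_{\eta,\delta}(0)$. Hence $\mathrm{reg}_\delta(\hat\theta_{\delta_n})\le s+o_p(1)$, which proves the first claim.

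The numerator of $\mathcal L(\theta)$ minus $\mathcal L^*$ times its denominator equals a constant plus $(c_1-d_1\mathcal L^*)E[(\eta_X-\delta^*)\theta(X)]$. Its supremum over $\theta$ is zero. Therefore $\mathcal L^*-\mathcal L(\theta)=O(\mathrm{reg}_{\delta^*}(\theta))$.

Choose $\delta_n\in\Delta_n$ tending to $\delta^*$. Then

$$\mathcal L(\hat\theta)\ge\mathcal L(\hat\theta_{\delta_n})-2\sup_{\delta\in\Delta_n}|\mathcal L_m(\hat\theta_\delta)-\mathcal L(\hat\theta_\delta)|.$$

By Assumption 1, the supremum tends to zero in probability if $\sup_\delta\mathrm{dev}(\hat\theta_\delta)$ does. When $\log|\Delta_n|=o(n)$, this follows from Hoeffding's inequality and a union bound, conditionally on the training sample. $\square$

### Proof of Theorem 5

We first treat one sample size and then combine infinitely many. We use the distribution and notation of Appendix A.1.

Let $e$ be a $C^\infty$ function on $[1,6]$ that equals $-t_0$, $0$ and $t_0$ on $I_0$, $I_1$ and $I_2$, respectively. Polynomials without constant term are dense in $C[1,6]$. Since $\eta$ is not constant, one such polynomial $h_0$ satisfies $Eh_0(X)=0$ and $E[Yh_0(X)]=1$. A *base kernel* is a finite sum

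$$K_0(x,x')=e(x)e(x')+\sum_{l\ge0}h_l(x)h_l(x'),$$

where the $h_l$ are polynomials without constant term, beginning with $h_0$.

**Proposition 11.** *Fix $\beta<\beta_0$, $\xi\in(0,1/10)$ and a base kernel $K_0$. Put $\nu=C_1\beta+p_1R/\beta$. For all large $n$, there are a bounded measurable map $\psi:[1,6]\to\mathbb R^{N+2}\subset\ell^2$ and a number $\omega\in(0,1)$ with the following property.*

*Let $0<\varepsilon\le\omega$, and let $q:[1,6]\to\ell^2$ be continuous with*

$$\sup\|q\|\le\sup\|\psi\|+1,\qquad\mathbb P\big(\|q(X)-\psi(X)\|>\omega^2\big)\le\omega^2.$$

*For the kernel $K=K_0+\varepsilon^2\langle q(\cdot),q(\cdot)\rangle$, the following holds with probability at least $1-\xi$. Every $\delta\in(0,1)$ satisfies at least one of these:*

*(a) $\mathrm{dev}(\hat\theta_\delta)\le10\xi$.*

*(b) $\mathrm{TP}(\hat\theta_\delta)$ and $\mathrm{FP}(\hat\theta_\delta)$ are within $10\xi$ of $bp_2+ap_1/2$ and $(1-b)p_2+(1-a)p_1/2$, respectively.*

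*In addition:*

*(c) Throughout some interval of length $n^{-2}(4M)^{-N}$ within distance $2n^{-1/4}$ of $a$,*

$$\mathrm{TP}_m(\hat\theta_\delta)\ge bp_2+(a-\nu)p_1-10\xi,\qquad\mathrm{FP}_m(\hat\theta_\delta)\le(1-b)p_2+\nu p_1+10\xi.$$

*Proof.* **The features.** Let $\mathcal E=[3+\xi,4-\xi]$ and $\chi(x)=\sin(x-7/2)$. Partition $\mathcal E$ into $N$ cells $E_i$ of equal mass according to the value of $|x-7/2|$. Then $\chi$ is positive on exactly half of each cell.

For $\sigma\in(0,1)$, define

$$\mathcal Q(u)=u_{-1}^2+u_0^2+\sum_{i=1}^N\sigma^{2i}\big(u_i-T_i(u)\big)^2.$$

This form is positive definite because $T_i$ involves only $u_0,\dots,u_{i-1}$. Choose a basis $\psi_{-1},\dots,\psi_N$ of $\mathbb R^{N+2}$ with $\|\sum_ku_k\psi_k\|^2=\mathcal Q(u)$. Choose vectors $o_i$ with $\langle o_i,\sum_ku_k\psi_k\rangle=Z_i(u)$. Set

$$\psi(x)=\begin{cases}\psi_i,&x\in G_i,\ -1\le i\le N,\\ \omega\chi(x)\,o_i,&x\in E_i,\\ 0,&\text{otherwise.}\end{cases}$$

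We take $n$ large, then $\sigma$ small, then $\omega$ small. The symbols $O_*$ and $o_*$ refer to $\omega\to0$ with $n$ and $\sigma$ fixed. They are uniform in $q$, $\varepsilon$, $\delta$ and the samples.

Call $x$ *regular* if $\|q(x)-\psi(x)\|\le\omega^2$. We may assume that all sample points are regular, since this fails with probability at most $(n+m)\omega^2$.

**Training events.** Let $V$ be the finite-dimensional RKHS of $K_0$. A nonzero $h\in V$ restricts to a nonzero polynomial on $I_0$, and also on $I_2$. Hence

$$s_V=\min_{h\in V,\ \|h\|_\infty=1}\ \frac{s_0}2\int_{I_0}|h|\,d\mathbb P>0.$$

Put $\rho=s_V/(4B)$ and $G=G_1\cup\dots\cup G_N$. Write $\ell_\delta'(t,y;v)$ for the directional derivative at $t$ in direction $v$. With probability tending to one, the conclusions of Lemma 9 hold, and so do

$$\frac1n\sum_j\ell_a'\big(e(x_j),y_j;h(x_j)\big)-\frac{2B}n\sum_{x_j\in G}|h(x_j)|\ge\tfrac34s_V\|h\|_\infty\quad\text{for all }h\in V,\tag{5}$$

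$$\frac1n\sum_j(y_j-\delta)h_0(x_j)\ge\tfrac12\ \ \text{for all }\delta,\qquad |u_0^\circ(\delta)|\ge\tfrac12\rho\xi p_1n\ \ \text{if }|\delta-a|>\rho.\tag{6}$$

Statement (6) follows from the law of large numbers.

For (5), condition (2) and $C'_{a,a}(0)=0$ show that the first term has expectation at least $s_0\int_{I_0}|h|\,d\mathbb P$. The gates are evenly spaced, so the expectation of the subtracted term tends to $2B\zeta\int_{I_0}|h|\,d\mathbb P=\frac{s_0}2\int_{I_0}|h|\,d\mathbb P$. The left side is positively homogeneous and $3B$-Lipschitz in $h$. Hoeffding's inequality on a finite net of the unit sphere of $V$ now gives (5).

We work on these events from here on.

**Step 1: The form of the score.** For small $\omega$ we have $\sup_x K(x,x)\le\sup_x K_0(x,x)+1$. The optimality condition for (1) gives

$$f_\delta=\frac1{n\lambda_n}\sum_j\alpha_jK(x_j,\cdot),\qquad-\alpha_j\in\partial\ell_\delta(f_\delta(x_j),y_j),\qquad|\alpha_j|\le L_n.$$

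Put

$$\kappa=\frac{\varepsilon^2}{n\lambda_n}=o_*(1),\qquad u_i=\sum_{x_j\in G_i}\alpha_j,\qquad g=\frac1{n\lambda_n}\sum_j\alpha_jK_0(x_j,\cdot).$$

The reproducing property gives

$$\lambda_n\langle g,h\rangle_V=\frac1n\sum_j\alpha_jh(x_j)\quad\text{for all }h\in V.\tag{7}$$

Also $\sum_j\alpha_jq(x_j)=\sum_iu_i\psi_i+O_*(\omega)$. At regular points, therefore,

$$f_\delta(x)-g(x)=\begin{cases}\kappa\big(\tfrac12\partial_i\mathcal Q(u)+O_*(\omega)\big),&x\in G_i,\\ \kappa\omega\big(Z_i(u)\chi(x)+O_*(\omega)\big),&x\in E_i,\\ O_*(\kappa\omega^2),&\text{otherwise.}\end{cases}\tag{8}$$

**Step 2: If $|\delta-a|\le\rho$, then $\|g-e\|_\infty=O_*(\kappa\omega^2)$.** Put $h=g-e$. Write $f_\delta(x_j)=e_j+h_j+r_j$, where $e_j=e(x_j)$, $h_j=h(x_j)$, and $r_j$ is given by (8). Convexity gives

$$-\alpha_jh_j\ge\ell_\delta(e_j+r_j+h_j,y_j)-\ell_\delta(e_j+r_j,y_j).$$

We bound the right side from below in three cases.

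- If $x_j\in G$, use a subgradient at $e_j+r_j$. The bound is $-B|h_j|$, which is at least $\ell_\delta'(e_j,y_j;h_j)-2B|h_j|$.
- If $x_j\in I_1$, use a subgradient at $r_j=o_*(1)$. Since $\ell$ is differentiable at 0, the bound is $\ell_\delta'(0,y_j;h_j)-o_*(1)|h_j|$.
- Otherwise $r_j=O_*(\kappa\omega^2)$. Convexity at $e_j$ gives the bound $\ell'_\delta(e_j,y_j;h_j+r_j)-B|r_j|$, which is at least $\ell_\delta'(e_j,y_j;h_j)-2B|r_j|$.

Replacing $\delta$ by $a$ changes each directional derivative by at most $B\rho\|h\|_\infty=\frac14s_V\|h\|_\infty$. For large $n$, equivalence of norms on $V$ gives

$$\lambda_n\langle g,h\rangle_V\ge\lambda_n\langle e,h\rangle_V\ge-\tfrac14s_V\|h\|_\infty.$$

Summing and using (5) and (7), we obtain

$$0\ge\big(\tfrac14s_V-o_*(1)\big)\|h\|_\infty-O_*(\kappa\omega^2),$$

which is the claim.

**Step 3: If $|\delta-a|\le\rho$, the multipliers compute the folding map.** We claim that

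$$\limsup_{\omega\to0}\ \sup\|u-u^\circ(\delta)\|\le C_n\sigma^2,\tag{9}$$

where $C_n$ does not depend on $\sigma$. The supremum is over $q$, $\varepsilon$, these $\delta$, and the samples under consideration.

Take any sequence with $\omega\to0$. Pass to a subsequence along which the counts are constant and $\delta$ and $u$ converge. By Step 2 and (8), $f_\delta(x_j)-e(x_j)\to0$. In the limit, therefore, $u_i=u_i^\circ(\delta)$ for $i=-1,0$, and $u_i\in J_i(\delta)$ for $i\ge1$.

Suppose $i\ge1$ and $\partial_i\mathcal Q(u)>0$ in the limit. By Step 2 and (8), eventually $f_\delta(x_j)>-t_0$ at all training points in $G_i$. Their subgradients converge to the right derivatives at $-t_0$, so $u_i$ is the left endpoint of $J_i(\delta)$. Similarly, $\partial_i\mathcal Q(u)<0$ forces the right endpoint. Hence

$$u_i=\operatorname{clip}\Big(u_i-\frac{\partial_i\mathcal Q(u)}{2\sigma^{2i}},\ J_i(\delta)\Big).$$

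Since $u$ is bounded in terms of $n$, we have $\partial_i\mathcal Q(u)/(2\sigma^{2i})=u_i-T_i(u)+O(\sigma^2)$, with a constant independent of $\sigma$. So $u_i=\operatorname{clip}(T_i(u)+O(\sigma^2),J_i(\delta))$. Clipping is 1-Lipschitz, so induction on $i$ and continuity of $u^\circ$ prove (9).

**Step 4: Properties (b) and (c).** Let $|\delta-a|\le\rho$. At regular points, Step 2 and (8) show that $\hat\theta_\delta$ equals 0 on $I_0$ and 1 on $I_2$. Together with (9), they also show that

$$\frac{f_\delta(x)}{\kappa\omega}-Z_i(\delta)\chi(x),\qquad x\in E_i\text{ regular},\tag{10}$$

can be made uniformly as small as we wish, by choosing $\sigma$ and then $\omega$.

By Lemma 9.1, compactness and the finiteness of the set of counts, the second smallest $|Z_i(\delta)|$ is bounded below by a positive number independent of $\sigma$ and $\omega$. So on $\mathcal E$ we may arrange that $\hat\theta_\delta=1\{Z_i(\delta)\chi>0\}$ outside one cell, the set $\{|\chi|<\xi\}$ and the irregular points. This rule labels half of each cell positive. The exceptional sets and $G_{-1}\cup G_0$ have total mass at most $5\xi+1/N+\omega^2$. This proves (b) for $|\delta-a|\le\rho$.

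We may also require (10) to be smaller than $\xi M^{-N}$ in absolute value. By Lemma 9.2, we can then prescribe the prediction at one regular point with $|\chi|\ge\xi$ in each cell $E_i$, $i\in\mathcal U$, that contains such a point. All the prescriptions hold simultaneously throughout an interval as in (c).

Call a validation point in $E_i$ *free* if $i\in\mathcal U$ and the cell contains no other validation point. Given the training sample, the expected number of nonfree validation points in $\mathcal E$ is at most

$$mp_1(C_1\beta+mp_1/N)=m(\nu p_1+o(1)).$$

Changing one validation point changes this number by at most four. By McDiarmid's inequality, it is at most $m(\nu p_1+o_p(1))$.

Prescribe the observed label at every free point with $|\chi|\ge\xi$. The classifier then errs on at most $m(\nu p_1+5\xi+o_p(1))$ validation points in $I_1$. This proves (c).

**Step 5: If $|\delta-a|>\rho$, then (a) holds.** Consider three function spaces, each with the supremum norm on its interval: $V|_{I_0}$, $V|_{I_2}$ and $V|_{\mathcal E}+\mathbb R\chi$. They are finite-dimensional and do not depend on $n$. Their nonzero members are analytic, hence nonzero almost everywhere. By compactness, there is $t>0$ such that every unit vector $\varphi$ in any of them has $|\varphi|\le t$ on a set of mass at most $\xi$.

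We claim that, on each of the three intervals, some nonzero $\varphi$ in the corresponding space satisfies

$$|f_\delta-\varphi|\le t\|\varphi\|\quad\text{at all regular points.}\tag{11}$$

*The intervals $I_0$ and $I_2$.* Suppose $\|g\|_\infty<\sqrt\kappa$. Then $f_\delta(x_j)=o_*(1)$ for all $j$, so $\alpha_j=y_j-\delta+o_*(1)$. Equation (7) with $h=h_0$ now contradicts (6). Hence $\|g\|_\infty\ge\sqrt\kappa$. Since $f_\delta-g=O_*(\kappa)$, and restriction to either interval is injective on $V$, we can take $\varphi=g$.

*The interval $\mathcal E$.* If $\sup_{I_1}|g|\ge\sqrt\kappa$, we can again take $\varphi=g$, since $g$ is a polynomial of bounded degree on $I_1$.

Otherwise $f_\delta=o_*(1)$ at the training points in $G_0$, so $u_0=u_0^\circ(\delta)+o_*(1)$. By (6), $|u_0|=\Omega(n)$. Take $\varphi=g+\kappa\omega nu_0\chi$. Because $\chi$ is not a polynomial, $\|\varphi\|=\Omega(\kappa\omega n^2)$, with a constant independent of $n$. By (3) and (8),

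$$|f_\delta-\varphi|\le\kappa\omega\big(2nL_n+O_*(\omega)\big).$$

As $L_n=o(n)$, this proves (11).

By (11), at regular points of each interval, the set $\{f_\delta\ge0\}$ lies between $\{\varphi\ge t\|\varphi\|\}$ and $\{\varphi\ge-t\|\varphi\|\}$. These two sets differ by mass at most $\xi$. Superlevel sets of a fixed finite-dimensional space form a VC class. Their validation frequencies, jointly with either label, therefore converge uniformly.

Adding the contribution of $G_{-1}\cup G_0$ gives $\mathrm{dev}(\hat\theta_\delta)\le5\xi+\omega^2+o_p(1)$, uniformly over these $\delta$. This proves (a). $\square$

**Choice of distribution.** Choose $A$ in the relative interior of $-\partial\ell(-t_0)$, and $A'>0$ in the relative interior of $-\partial\ell(t_0)$. This is possible by Definition 4. Convexity gives $A'\le1\le A$. One of the two subdifferentials is nondegenerate, so $r=A/A'>1$.

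Choose $0<b<1-1/r$, and define $a$ and $\eta_0$ by

$$\frac b{1-b}=r\,\frac a{1-a}=r^2\frac{\eta_0}{1-\eta_0}.$$

Then $\eta_0(1-a)A=(1-\eta_0)aA'$ and $b(1-a)A'=(1-b)aA$. These identities give (2) for some $s_0>0$. The choice of $b$ also gives $a<b/(1+b)$.

The classifier $1_{I_2}$ has $F_1$ value $F^*=2bp_2/(\pi+p_2)$. When $p_0$ and $p_1$ are small, $F^*/2$ is near $b/(1+b)$, so

$$a<F^*/2<b.\tag{12}$$

Fix such a $p_0$. Next fix $\beta<\beta_0$ with $C_1\beta<a/8$ and $\beta\log(4/\beta^2)<c$. Finally take $p_1$ small enough that (12) holds and $\nu<a/4$.

A classifier beats $F^*$ exactly when

$$2\mathrm{TP}-F^*(\pi+\mathrm{TP}+\mathrm{FP})=2E[(\eta_X-F^*/2)\theta(X)]-F^*\pi\tag{13}$$

is positive. By (12), this expression attains its maximum, zero, at $1_{I_2}$. So $\mathcal L^*=F^*$.

At the limiting values of TP and FP in (b), expression (13) equals $p_1(a-F^*/2)<0$. Let $F^\circ<F^*$ be the corresponding $F_1$ value. At the bounds in (c) with $\xi=0$, the left side of (13) is at least $p_1(a-2\nu)>0$. Let $F^+>F^*$ be the corresponding value.

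**Choice of kernel.** Start from the base kernel with features $e$ and $h_0$. At stage $j$, apply Proposition 11 to the current base kernel with $\xi=1/(10+j)$. Use a large sample size $n_j>n_{j-1}$ at which the hypothesis on $\Delta_n$ holds. This gives $\psi^{(j)}$ and $\omega_j$.

By the theorems of Lusin and Weierstrass, there is a vector of polynomials without constant term that is within $\omega_j^2/4$ of $\psi^{(j)}$ outside a set of mass $\omega_j^2$. We can take its norm to be everywhere at most $\sup\|\psi^{(j)}\|+1/4$. Append the coordinate $\frac14\omega_j^2(x/6)^j$, and call the result $q_j$.

Choose $0<\varepsilon_j\le\omega_j$ so small that

$$\varepsilon_j\|q_j\|_{C^j}\le2^{-j},\qquad\varepsilon_j\sup\|q_j\|\le2^{-j}\varepsilon_i\omega_i^2\quad\text{for all }i<j.$$

Adding $\varepsilon_j^2\langle q_j(\cdot),q_j(\cdot)\rangle$ gives the next base kernel.

The limiting kernel $K$ has a $C^\infty$ feature map. Its RKHS contains $x^j$ for every $j\ge1$, so it is universal. For each $j$, it has the form required by Proposition 11 at stage $j$, with $\varepsilon=\varepsilon_j$ and

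$$q=\Big(q_j,\ \frac{\varepsilon_{j+1}}{\varepsilon_j}q_{j+1},\ \frac{\varepsilon_{j+2}}{\varepsilon_j}q_{j+2},\ \dots\Big).$$

Indeed, the coordinates after $q_j$ have total norm at most $\omega_j^2/2$.

**Conclusion.** For large $j$, the choice of $\beta$ makes the interval in (c) longer than $e^{-cn_j}$, so it meets $\Delta_{n_j}$. The largest validation score is therefore at least $F^+-o_p(1)$. All weights satisfying (a) have validation score at most $F^*+o_p(1)$. Thus, with probability tending to one, every maximizer satisfies (b). It follows that $F_1(\hat\theta)\xrightarrow{p}F^\circ$.

**The hinge loss.** Here $t_0=1$, and

$$\partial C_{\eta_0,a}(-1)=[-\eta_0(1-a),\,a-\eta_0],\qquad\partial C_{b,a}(1)=[a-b,\,(1-b)a].$$

So (2) holds for any $0<\eta_0<a<b<1$. Take $\eta_0=a/2$, $b=1-a$, $p_0=p_2=\sqrt a$ and $p_1=1-2\sqrt a$. As $a\to0$,

$$F^*\ge\frac{2(1-a)}{2+\sqrt a}\to1,\qquad F^\circ\le\frac{4(\sqrt a+a)}{1-2\sqrt a}\to0.$$

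Fix $a$ small enough that (12) holds, $F^*\ge1-\varepsilon_0$ and $F^\circ\le\varepsilon_0$. Choose $\beta$ as before, with $c=1$. If $R<a\beta/8$, then $\nu<a/4$, and the rest of the argument is unchanged. $\square$

### Proof of Theorem 7

By Proposition 3, it suffices to show that $\sup_\delta\mathrm{dev}(\hat\theta_\delta)\xrightarrow{p}0$, where $\delta$ ranges over $[1/n,1-1/n]$.

Let $\mathcal A$ be the countable set of atoms of the marginal of $X$. On $\mathcal A\times\{0,1\}$, the validation measure converges to $\mathbb P$ in total variation. So we need only treat the atomless measures $\mathbb P_y=\mathbb P(X\in\cdot\setminus\mathcal A,\ Y=y)$, for $y\in\{0,1\}$.

Let $\mathcal N$ be an $n^{-4}$-net of $[1/n,1-1/n]$ of size $O(n^4)$, and put $U_\delta=\{x:|f_\delta(x)|\le n^{-3}\}$. Fix $\epsilon>0$ and an integer $k>9/c$, where $c=\mu/(40d)$.

By universality, the vectors $\Phi(z_i)$ at distinct points are linearly independent. So for small $\tau$, the tuples violating the first condition in (4) have $\mathbb P_y^k$-measure at most $\epsilon^k/4$. Only $O(n^{1/4})$ cubes meet $\mathcal X$, so the tuples violating the second condition have measure $O(n^{-1/4})$.

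For large $n$, if $\mathbb P_y(U_\delta)\ge\epsilon$, then the tuples in $U_\delta^k$ that satisfy (4) have measure at least $\epsilon^k/2$. By Lemma 10 and Fubini's theorem, this measure has expectation $O(n^{(1-ck)/2})$. Markov's inequality and a union bound give

$$\mathbb P\Big(\max_{\delta\in\mathcal N}\mathbb P_y(U_\delta)\ge\epsilon\Big)=O\big(n^{(9-ck)/2}\big)\to0.\tag{14}$$

By strong convexity of (1),

$$\sup_x|f_\delta(x)-f_{\delta'}(x)|=O(L_n/\lambda_n)\,|\delta-\delta'|.$$

Since $L_n\le1+\Lambda_n^2$, the right side is at most $n|\delta-\delta'|$ for large $n$. Hence every $\hat\theta_\delta$ agrees with some $\hat\theta_{\delta'}$, $\delta'\in\mathcal N$, outside $U_{\delta'}$.

Condition on the training sample. By Hoeffding's inequality, the validation frequencies converge uniformly over the $O(n^4)$ sets $\{\hat\theta_{\delta'}=1\}\setminus\mathcal A$ and $U_{\delta'}\setminus\mathcal A$, jointly with either label. Together with (14), this gives

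$$\sup_\delta\mathrm{dev}(\hat\theta_\delta)\le2\epsilon+o_p(1).$$

As $\epsilon$ was arbitrary, the theorem follows. $\square$
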